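# One Retest Can Beat N: Efficiency Bounds for Treatment Effects on a Rare Infection under Limited Retesting of Positive Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Maung and Zheng estimate an average treatment effect from randomly formed pools by retesting all $N$ members of each positive pool. We determine how far this retesting can be reduced. We assume a known propensity score in $[\nu,1-\nu]$ and an assay with known accuracy, independent errors and no dilution. The prevalence is $\lambda/N$, and the number of pools and then $N$ tend to infinity.

For every $b\ge1$ we characterize the exact limit of the normalized local minimax risk when each positive pool receives at most $b$ adaptive tests on subsets of its members. The limit is finite already for $b=1$. Under individual retesting with imperfect specificity, the same risk grows at least linearly in $N$ for every estimator. Under an explicit condition, an optimal single retest pools the members whose signed inverse probability weights lie on one side of a random threshold. For a perfect assay and $\lambda\to0$, the excess risk over individual testing is $\{c+o(1)\}4^{-b}$ as $b\to\infty$, with an explicit constant $c$.

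## 1 Introduction

Dorfman (1943) proposed testing specimens in pools and then retesting each member of a positive pool. Maung and Zheng (2026) showed that such data support causal inference. By weighting the pooled likelihood with inverse propensity scores, they obtained a consistent and asymptotically normal estimator of the average treatment effect (ATE). They left open how the testing budget should be balanced against precision.

Earlier work on retesting has two main strands. One estimates a single prevalence, for which retests add relatively little (Sobel and Elashoff, 1975; Chen and Swallow, 1990). The other splits positive pools in order to diagnose their members cheaply (Black et al., 2012). Closest to our question, Zhang et al. (2013) compare regression estimates under Dorfman, halving and array protocols. These studies compare given protocols. We know of no published efficiency bound for a treatment effect that covers all retesting rules.

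The ATE behaves differently from a prevalence. Large random pools all contain nearly the same mix of treated and untreated subjects, so most information about the effect must come from the retests. Individual retests supply it poorly when their false positives outnumber the infections. However, an infected subject enters the ATE only through a signed inverse probability weight, and a retest can ask about that weight without identifying the subject.

For a rare infection and large pools, we find the exact efficiency bound with $b$ retests per positive pool, for every informative assay (Theorem 1). With imperfect specificity, one retest outperforms $N$ individual retests by an unbounded factor (Theorem 2). We evaluate the bound for one retest under an explicit condition (Theorem 3). We also obtain its sharp rate in $b$ for a perfect assay and sparsely infected pools (Theorem 4), and quantify the effect of poor overlap (Theorem 5).

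When tests are perfect and a pool holds one infection, a retest is a one-bit question about that infection. This connects the problem to estimation from quantized samples. We follow Barnes et al. (2020) and Kipnis and Duchi (2022) in combining a Fisher information bound with the van Trees inequality. Optimal allocation among threshold questions appears in Duffield and Patterson (1991). The logarithm behind Theorem 5(i) parallels the one-bit penalty of Lau and Scarlett (2026). Those models have neither several infections per sample nor false-positive pools. Our design argument uses the geometry of Elfving (1952).

Section 2 gives the model and results, Section 3 a numerical comparison, and Section 4 a discussion. Likelihoods and proofs are in the appendices.

## 2 Methodology

### 2.1 Group Testing Data

Each subject has covariates $X$, a treatment $A\in\{0,1\}$ and an unobserved infection status $Y\in\{0,1\}$. There are $n=MN$ i.i.d. subjects in $M$ pools of size $N$. Given the statuses and everything observed so far, a test is positive with probability $S_e$ if the tested set contains an infection, and with probability $\alpha=1-S_p$ otherwise. Both values are known, and $\delta=S_e-\alpha>0$.

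A *$b$-retest procedure* tests every pool once. It then gives each positive pool at most $b$ further tests, each on a subset of that pool, and reports an estimate. Its choices may depend on all treatments and covariates, on all earlier results from all pools, and on external randomization.

### 2.2 Treatment Evaluation Framework

Let $\pi(x)=P(A=1\mid X=x)$ be known, and let $\mu(a,x)=P(Y=1\mid A=a,X=x)$ be unknown. Under consistency, conditional exchangeability and positivity, the ATE is
$$\tau(\mu)=E[wY],\qquad w=\frac{A}{\pi(X)}-\frac{1-A}{1-\pi(X)}.$$

We measure risk near $\mu_N=p\,r(a,x)$, where $p=\lambda/N$ and $E[r(A,X)]=1$. Thus $\lambda$ is the mean number of infections per pool. Let $W$ have the distribution $F$ of $w$ among infected subjects, which does not depend on $N$. Write $\bar w$ and $\sigma^2$ for its mean and variance, and $w_-<w_+$ for the ends of its support.

The *local risk* of a sequence of procedures, indexed by $M$, is
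$$\lim_{\eta\downarrow0}\ \liminf_{M\to\infty}\ \sup_{\|\mu-\mu_N\|_\infty\le\eta}\ \frac np\,E_\mu\{\hat\tau-\tau(\mu)\}^2 .$$
Let $R_{N,b}$ be its infimum over $b$-retest procedures. Let $R_N^D$ be its infimum over all estimators under Dorfman's individual retesting. In both, $N$ and $p$ stay fixed while $M\to\infty$, as in Maung and Zheng.

### 2.3 The Efficiency Bound and an Estimator Attaining It

A retesting rule for one pool is a binary tree with $2^b-1$ nodes and a subset of members at each node. Call the set of nodes at which a member is included that member's *cell*.

Suppose the cells $c$ hold independent Poisson$(m_c)$ numbers of infections. Let $P_o(m)$ be the probability of the record $o$, which consists of the pool result and any retest results. The Fisher information in direction $g$ is
$$\mathcal I(m,g)=\sum_{o:\,P_o(m)>0}\frac{\{g^{\mathrm T}\nabla P_o(m)\}^2}{P_o(m)} .$$
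For a bounded random variable $H$, representing a relative change in infection risk, define
$$J_b(H)=\frac1\lambda\sup_C\mathcal I(m,g),\qquad m_c=\lambda P(C=c),\quad g_c=\lambda E[H1\{C=c\}].$$
The supremum is over all couplings of $H$ with a random cell $C$. Our bound is
$$V_b=\sup\big\{(E[WH])^2:\ H=h(W)\text{ bounded},\ J_b(H)\le1\big\}.\tag{1}$$

**Design.** Round each $w$ at random, without bias, to a neighboring point $\tilde w$ of a finite grid on $[w_-,w_+]$. Let $v_1<\dots<v_L$ be the values that have positive probability, and put $z_l=NP(Y=1,\tilde w=v_l)$. Then $\tau=v^{\mathrm T}z/N$ for every $\mu$. Let $z^0$ be the value of $z$ at $\mu_N$.

A *plan* is a stochastic matrix $k$ that sends each member with $\tilde w=v_l$ to cell $c$ with probability $k_{lc}$, independently. A *threshold plan* makes one retest, of $\{\tilde w>t\}$ or of $\{\tilde w\le t\}$.

Put $m=k^{\mathrm T}z$ and $P_{k,o}(z)=P_o(m)$. By inclusion–exclusion, $P_{k,o}$ is a linear combination of the probabilities $e^{-m(S)}$ that a set $S$ of cells is free of infection. Replacing these by $\{1-m(S)/N\}^N$ gives the exact record probabilities $P^{(N)}_{k,o}(z)$.

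Assign fractions $\xi_k>0$ of the pools to finitely many plans. These must include, for each $l$, the threshold plan that retests $\{\tilde w\ge v_l\}$.

**Estimator.** Under the $l$th of these threshold plans, let $\bar T_l$ be the average of $Z_0(Z_1-\alpha)$, where $Z_0$ and $Z_1$ are the pool and retest results. Define a preliminary estimate $\bar z$ by
$$\bar z_l+\dots+\bar z_L=N\big[1-\{1-\bar T_l/(\delta S_e)\}_+^{1/N}\big].$$
Let $Q_k$ be the information matrix of $P_{k,\cdot}$ at $z^0$, and put $Q=\sum_k\xi_kQ_k$. With $\hat P_{k,o}$ the observed frequencies, set
$$\hat z=\bar z+Q^{-1}\sum_k\xi_k\sum_{o:\,P_{k,o}(z^0)>0}\nabla\log P_{k,o}(z^0)\,\{\hat P_{k,o}-P^{(N)}_{k,o}(\bar z)\}.\tag{2}$$
The estimator $\hat\tau$ is $v^{\mathrm T}\hat z/N$, truncated to $[-2,2]$.

All theorems assume Conditions (A1)–(A2) of Appendix B.

**Theorem 1.** *Let $b\ge1$.*

*(i) $\lim_{N\to\infty}R_{N,b}=V_b<\infty$.*

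*(ii) For every $\epsilon>0$, some grid and mixture of plans, not depending on $N$, give $\hat\tau$ a local risk of at most $V_b+\epsilon$ for all large $N$. For every fixed $N$ and every $\mu$ with $P(Y=1)<1$, this estimator is consistent and $\sqrt M$-asymptotically normal.*

Thus a wrong guess of $z^0$ costs efficiency but not validity.

### 2.4 Evaluating the Bound

Let $q=\alpha+\delta(1-e^{-\lambda})$ be the limiting probability of a positive pool. Put
$$V_\infty=\frac{\sigma^2}{S_e}+\frac{\bar w^2}{S_e-\lambda\delta e^{-\lambda}(1-S_e)/(1-q)} .$$
We show below that this is the value of (1) when the true infections in every positive pool are revealed. For $S_e=1$ it equals $E[W^2]$, the bound for error-free testing of every subject.

**Theorem 2.** *(i) If $S_p<1$, then $\liminf_{N\to\infty}R_N^D/N>0$. In particular, $R^D_N/R_{N,1}\to\infty$.*

*(ii) $V_b\downarrow V_\infty$ as $b\to\infty$.*

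So no estimator can repair individual retesting in large pools. By contrast, a number of imperfect subset retests that does not depend on $N$ comes arbitrarily close to error-free retesting.

To evaluate $V_1$, let $\kappa=\delta S_e/q$. For $0\le u\le1$ define
$$\rho(u)=\alpha+\kappa(1-e^{-\lambda u}),\qquad \beta(u)=\frac{\delta e^{-\lambda}(e^{\lambda u}-1)}q,$$
$$s(u)=\frac{e^{\lambda u}\sqrt{\rho(u)\{1-\rho(u)\}}}{\kappa\sqrt{\lambda q}},\qquad s_0=\frac{e^\lambda\sqrt{q(1-q)}}{\delta\sqrt\lambda}.$$
For $|\theta|\le1$ write $\theta'=\sqrt{1-\theta^2}$, and set
$$\Psi_\theta(u)=\min\big[\theta s_0\beta(u)+\theta's(u),\ \ \theta s_0\{1-\beta(1-u)\}+\theta's(1-u)\big],$$
$$\Gamma(\theta)=\theta s_0w_-+\int_{w_-}^{w_+}\Psi_\theta\{1-F(t)\}\,dt .$$
Let $\theta_*$ maximize $\Gamma$ over $\Theta=\{\theta:\alpha s_0|\theta|\le q\,s(1)\theta'\}$.

**Theorem 3.** *(i) For every $\epsilon>0$, some mixture of threshold plans has local risk at most $\Gamma(\theta_*)^2+\epsilon$ for all large $N$.*

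*(ii) If $\kappa\ge e^\lambda$ and $|\theta_*|\le\kappa e^{-2\lambda}\theta_*'$, then $V_1=\Gamma(\theta_*)^2$. Threshold plans are then asymptotically optimal among all one-retest procedures.*

*(iii) If $\kappa\ge e^\lambda$ and $F$ is symmetric about zero, then*
$$V_1=\Big(\int_{w_-}^{w_+}\min\{s(F(t)),\,s(1-F(t))\}\,dt\Big)^2 .$$

For $S_e=S_p=0.99$ and $\lambda=0.1$, the condition in (ii) holds whenever $|\theta_*|\le0.99$.

Next let $G=\int\sqrt{F(t)\{1-F(t)\}}\,dt$, and let $f$ be the density of the absolutely continuous part of $F$.

**Theorem 4.** *Let $S_e=S_p=1$ and fix $F$. Then $V_b^0=\lim_{\lambda\downarrow0}V_b$ exists, and*
$$\max\Big\{\sigma^2,\frac{G^2}{2^b-1}\Big\}\le V_b^0-\bar w^2\le\sigma^2+\frac{G^2-\sigma^2}{2^b-1},\tag{3}$$
$$\lim_{b\to\infty}4^b\big(V_b^0-E[W^2]\big)=\frac1{12}\Big(\int f^{1/3}\Big)^3.\tag{4}$$

In particular, $V_1^0=\bar w^2+G^2$. In a trial with constant $\pi$, the weight takes two values and $G=\sigma$, so one retest is fully efficient in this limit. Observational studies can need more.

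**Theorem 5.** *(i) Let $S_e=S_p=1$. As $\nu\to0$, the least $b$ for which $V_b^0\le2E[W^2]$ in every study with $\nu\le\pi\le1-\nu$ is $\log_2\log(1/\nu)+O(1)$.*

*(ii) Let $S_p<1$ and $\chi=S_e^2/\alpha+(1-S_e)^2/S_p$. Then $V_b\ge\|W\|_\infty^2/(\lambda\chi^{b+1})$. For fixed $\lambda$ and $\nu\to0$, some studies therefore need $b\ge\{2-o(1)\}\log(1/\nu)/\log\chi$ to reach $V_b\le2V_\infty$.*

## 3 Numerical Studies

### 3.1 Settings

Consider a trial with $\pi=1/2$, no covariates and risk $p=0.1/N$ in both arms. We take $S_e=S_p=0.99$, as Maung and Zheng do. The one-retest design retests the treated members in half of the pools and the controls in the other half. We report the Fisher information for $\tau$ relative to error-free testing of every subject, calculated from the exact formulas in Appendix A.

### 3.2 Results

| $N$ | Efficiency, Dorfman | Efficiency, one retest | Tests per pool, Dorfman | Tests per pool, one retest |
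|---|---|---|---|---|
| 10 | 0.915 | 0.825 | 2.04 | 1.10 |
| 25 | 0.836 | 0.827 | 3.59 | 1.10 |
| 50 | 0.728 | 0.827 | 6.17 | 1.10 |
| 100 | 0.569 | 0.828 | 11.33 | 1.10 |

The one-retest efficiency is close to its limit $4/V_1=0.828$ already at $N=10$. At $N=25$, the largest size Maung and Zheng study, one retest yields 99% of the information that 25 individual retests yield. At $N=50$ it yields more than they do.

## 4 Discussion

When the goal is a treatment effect on a rare infection, large positive pools are better retested by weight than member by member. The lower bounds remain valid when $\pi$ is unknown. An independent estimate of $\pi$ with uniform error $O_p(n^{-1/2})$ shifts the target $E[wY]$ by $O_p(pn^{-1/2})$. This is smaller than the standard error by a factor of order $\sqrt p$.

The results have limits. Subset retests do not diagnose individuals, and our bounds exclude dilution and retests that mix different pools. For an imperfect assay and $b\ge2$, the bound is exact but variational. We do not claim that Theorem 5(ii) is sharp.

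## Appendix A. Likelihoods

**One retest.** Conditioning on the statuses gives
$$E[Z_0(Z_1-\alpha)]=\delta S_e\,P(\text{the retested set contains an infection}).\tag{5}$$
In the Poisson model, let the retested set correspond to an event $B$ with $P(B)=u$. Then $P(Z_0=1)=q$, and (5) gives $P(Z_1=1\mid Z_0=1)=\rho(u)$. The derivatives of these two probabilities in direction $H$ are
$$\lambda\delta e^{-\lambda}E[H]\qquad\text{and}\qquad\lambda\kappa e^{-\lambda u}\{E[H1_B]-\beta(u)E[H]\}.$$
Adding the two Bernoulli informations, the second weighted by $q$, gives
$$\frac{\mathcal I}{\lambda}=\frac{(E[H])^2}{s_0^2}+\frac{\{E[H1_B]-\beta(u)E[H]\}^2}{s(u)^2}.\tag{6}$$
The last denominator vanishes only if $u=\alpha=0$, or if $u=1$ and the assay is perfect. Its numerator then vanishes too, and the term is zero.

**Individual retests.** Condition on a pool's treatments and covariates, and let $\mu_j$ be the risk of member $j$. Let $\Phi$ be the product Bernoulli law with means $\gamma_j=\alpha+\delta\mu_j$. Let $\phi_0\le\Phi$ be $\prod_j(1-\mu_j)$ times the product Bernoulli$(\alpha)$ law. As in Maung and Zheng's Appendix A,
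$$P(\text{positive pool, retests }y)=S_e\Phi(y)-\delta\phi_0(y),\qquad P(\text{negative pool})=1-S_e+\delta\prod_j(1-\mu_j).\tag{7}$$

**Formulas for Section 3.** Differentiate (5) and (7) with arm risks $p\pm\tau/2$ at $\tau=0$. By symmetry between the arms, $p$ and $\tau$ are orthogonal. Put
$$q_N=\alpha+\delta\{1-(1-p)^N\},\qquad q_N'=\alpha q_N+\delta S_e\{1-(1-p/2)^N\},\qquad\gamma=\alpha+\delta p.$$
Let $a_j$ be the Binomial$(N,\gamma)$ probabilities, and let $c_j$ be $(1-p)^{N-1}$ times the Binomial$(N,\alpha)$ probabilities. The one-retest and Dorfman efficiencies are, respectively,
$$\frac{\delta^2S_e^2Np(1-p)(1-p/2)^{2N-2}q_N}{4q_N'(q_N-q'_N)},$$
$$\frac{\delta^2p(1-p)}N\Bigg[\frac{N(1-p)^{2N-2}}{1-q_N}+\sum_{j=0}^N\frac{j\big(\frac{S_ea_j}\gamma+c_j\big)^2+(N-j)\big(\frac{S_ea_j}{1-\gamma}-c_j\big)^2}{S_ea_j-\delta(1-p)c_j}\Bigg].$$

## Appendix B. Theoretical Results

We use two conditions.

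- **(A1) Positivity.** $\nu\le\pi\le1-\nu$ for some $0<\nu<1/2$.
- **(A2) Rare infection.** The law of $(A,X)$, the constant $\lambda>0$ and the function $r$ do not depend on $N$, and $0<\inf r\le\sup r<\infty$.

**Remark.** These conditions give $1\le|W|\le1/\nu$ and $z_l^0>0$ for all $l$. Also $\sigma^2>0$, because $W$ takes both signs. Below, $\varphi(u)=\sqrt{u(1-u)}$.

### B.1 Theorems

**Proof of Theorem 1.** Lemma 1(iv) gives $V_b\le C_0^2/\nu^2<\infty$.

*Lower bound.* For bounded $h$, consider the submodel
$$1-\mu_t=(1-\mu_N)^{1+th(w)} .$$
With $\ell=-\log(1-\mu_N)=pr+O(p^2)$, we have
$$\dot\tau(0)=E[wh(w)(1-\mu_N)\ell]=p\{E[Wh(W)]+o(1)\}\qquad(N\to\infty).$$
Suppose the whole experiment has Fisher information at most $Mi_N(t)$, with $i_N$ continuous at zero. Take a smooth prior $\Pi$ on $[-t_0,t_0]$ that vanishes at the endpoints and has finite information $I_\Pi$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes mean squared error below by
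$$\frac{(\int\dot\tau\,d\Pi)^2}{M\int i_N\,d\Pi+I_\Pi}.$$
Letting $M\to\infty$ and then $t_0\to0$ shows that
$$\text{local risk}\ \ge\ \lambda\{E[Wh(W)]+o(1)\}^2/i_N(0).\tag{8}$$

By Lemma 1(i), it suffices in (1) to take $h$ with finitely many values $h_l$. Condition on all treatments, covariates and external randomization. For one pool, put $y_l=\sum_j\ell_j1\{h(w_j)=h_l\}$.

Under a deterministic tree, the cells are independently free of infection with probabilities $e^{-m_c-tg_c}$. Here $m_c$ and $g_c$ are the sums of $\ell_j$ and of $\ell_jh(w_j)$ over cell $c$. The information is therefore exactly $\mathcal I(m+tg,g)$, where for some stochastic matrix $k$,
$$m_c=\sum_ly_lk_{lc},\qquad g_c=\sum_ly_lh_lk_{lc}.$$
Let $\mathcal J(y,t)$ be the maximum of this information over $k$. By Lemma 1(ii) and compactness, $\mathcal J$ is continuous for $|t|\,\|h\|_\infty\le1/2$.

By Lemma 2 we may take $i_N(t)=E[\mathcal J(y,t)]$ for every procedure. As $N\to\infty$, $y$ stays bounded and $y_l\to\lambda P\{h(W)=h_l\}$ in probability. Hence $i_N(0)\to\lambda J_b\{h(W)\}$, and (8) gives $\liminf_NR_{N,b}\ge V_b$.

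*Choice of design.* Take a grid of mesh at most $\epsilon$, and let $\tilde W$ be the rounded $W$. Given $x\in\mathbb R^L$, let $H=x_l/z_l^0$ on $\{\tilde W=v_l\}$. Then
$$v^{\mathrm T}x=\lambda E[\tilde WH],\qquad\sup_kx^{\mathrm T}Q_kx=\lambda J_b(H).$$
By Lemma 1(iii) and (iv),
$$|E[\tilde WH]|\le|E[WH]|+\epsilon E|H|\le(\sqrt{V_b}+C_0\epsilon)\sqrt{J_b(H)} .$$
The information matrices of the $L$ required threshold plans have a positive definite sum. Indeed, by (5), zero information in direction $x$ forces $x_l+\dots+x_L=0$ for all $l$. Lemma 3 now gives a mixture with
$$v^{\mathrm T}Q^{-1}v/\lambda\le(\sqrt{V_b}+C_0\epsilon)^2+\epsilon .\tag{9}$$

*Risk of the estimator.* Fix $N$ and any $\mu$ with $P(Y=1)<1$. By (5), inserting the true record probabilities in (2) returns $\hat z=\bar z=z$. Moreover, $\hat\tau$ is a bounded function of the frequencies and is smooth near those probabilities. The delta method gives consistency and asymptotic normality.

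Taylor's theorem and Hoeffding's inequality also show that $M$ times the mean squared error converges to the delta-method variance, locally uniformly in $z$. That variance is continuous in $z$, so its value at $z^0$ determines the local risk.

At $z^0$, write $u_{k,o}=\nabla\log P_{k,o}(z^0)$. The linear part of $\hat z-z^0$ is
$$Q^{-1}\sum_{k,o}\xi_ku_{k,o}(\hat P_{k,o}-P^{(N)}_{k,o})+\Big\{I-Q^{-1}\sum_{k,o}\xi_ku_{k,o}(\nabla P_{k,o}^{(N)})^{\mathrm T}\Big\}(\bar z-z^0).$$
As $N\to\infty$, $P^{(N)}_{k,o}$ and its gradient converge to $P_{k,o}$ and its gradient. The matrix in braces therefore tends to zero, while the asymptotic covariance of $\bar z$ stays bounded. The asymptotic covariance of the first term tends to $Q^{-1}$.

Since $n/p=MN^2/\lambda$, the local risk tends to $v^{\mathrm T}Q^{-1}v/\lambda$. As $\epsilon$ in (9) is arbitrary, both parts follow. ∎

**Proof of Theorem 2.** (i) Use the same submodel with $h(w)=w-\bar w$, and put $\Delta=\sum_j\ell_jh(w_j)$. Since $E[rh(w)]=0$, both the mean and the variance of $\Delta$ are $O(1/N)$.

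In (7) we have $\dot\phi_0=-\Delta\phi_0$ and $S_e\Phi-\delta\phi_0\ge\alpha\Phi$. At $t=0$, the positive records therefore contribute information at most
$$\frac2\alpha\sum_y\frac{\dot\Phi^2+\Delta^2\phi_0^2}{\Phi}\le\frac2\alpha\Big\{\sum_j\frac{\dot\gamma_j^2}{\gamma_j(1-\gamma_j)}+\Delta^2\Big\}.$$
The negative record contributes at most $\Delta^2$. Uniformly in $j$, $\dot\gamma_j=O(1/N)$ and $\gamma_j\to\alpha\in(0,1)$. Hence $i_N(0)=O(1/N)$. Since $E[Wh(W)]=\sigma^2>0$, (8) proves the claim.

(ii) In the Poisson model the full score is $U=\sum_iH_i-\lambda E[H]$, where the sum runs over infections. Suppose the values $H_i$ are revealed whenever $Z_0=1$. The information is then
$$\lambda J_\infty(H)=S_e\lambda E[H^2]-\delta e^{-\lambda}(\lambda E[H])^2+\frac{(\delta e^{-\lambda}\lambda E[H])^2}{1-q}.$$
Equivalently,
$$J_\infty(H)=S_e\operatorname{Var}H+\Big\{S_e-\frac{\lambda\delta e^{-\lambda}(1-S_e)}{1-q}\Big\}(E[H])^2 .$$
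Both coefficients are positive, and Cauchy–Schwarz shows that (1) with $J_\infty$ equals $V_\infty$. Data processing gives $J_b\le J_{b+1}\le J_\infty$, so $V_b\ge V_{b+1}\ge V_\infty$.

For the converse, fix a grid of mesh at most $\epsilon$. Split the members at each grid value randomly into $j$ parts, and test each part $j$ times. Declare a part infected if its fraction of positive results exceeds $(S_e+\alpha)/2$. This recovers the number of infections at every grid value, with error probability $O(1/j+je^{-j\delta^2/2})$.

For $H$ a function of $\tilde W$, the revealed-data score is a square-integrable function of $Z_0$ and these numbers. By truncation, it is an $L_2$ limit of functions of the record. The information of this plan thus tends to $\lambda J_\infty(H)$ as $j\to\infty$. These are quadratic forms in finite dimension, so for large $b$ we have $J_b\ge(1-\epsilon)J_\infty$ on all functions of $\tilde W$.

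Now let $J_b(H)\le1$ and $\tilde H=E[H\mid\tilde W]$. By Lemma 1(iii) and (iv),
$$|E[WH]|\le|E[\tilde W\tilde H]|+C_0\epsilon\le\{\tilde V_\infty/(1-\epsilon)\}^{1/2}+C_0\epsilon,$$
where $\tilde V_\infty$ is $V_\infty$ computed for $\tilde W$. Let $b\to\infty$ and then $\epsilon\to0$. ∎

**Proof of Theorem 3.** By (6), retesting $B$ has $\mathcal I/\lambda\le1$ exactly when, for some $|\theta|\le1$,
$$E[H]=\theta s_0\quad\text{and}\quad|E[H1_B]-\theta s_0\beta(u)|\le\theta's(u),\qquad u=P(B).\tag{10}$$
We also use the identity
$$E[WH]=w_-E[H]+\int_{w_-}^{w_+}E[H1\{W>t\}]\,dt.\tag{11}$$

(i) Let $H$ be a function of $\tilde W$ that satisfies (10) for all threshold plans. Retesting the whole pool gives $\theta\in\Theta$, because $1-\beta(1)=\alpha/q$. Retesting $\{\tilde W>t\}$ and its complement gives
$$E[H1\{\tilde W>t\}]\le\Psi_\theta\{P(\tilde W>t)\}.$$
By (11), $E[\tilde WH]\le\max_\Theta\tilde\Gamma$, where $\tilde\Gamma$ is $\Gamma$ computed for $\tilde W$. Since $\Psi_\theta(u)$ is jointly continuous, this maximum tends to $\Gamma(\theta_*)$ as the mesh shrinks. Apply Lemma 3 to the threshold plans, and conclude as in Theorem 1.

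(ii) We first show that $\Psi_{\theta_*}$ is concave. Put $x=\lambda u$, $\psi(x)=e^x\varphi(\rho)$ and $d=\kappa e^{-x}\ge1$. Differentiation gives
$$-\psi''(x)=\frac{e^x}{4\varphi(\rho)^3}\big\{d^2-2(1-2\rho)\varphi(\rho)^2d-4\varphi(\rho)^4\big\}\ge e^xd^2,$$
where we used $\varphi\le1/2$ and $|1-2\rho|\varphi(\rho)^2\le1/10$. Hence
$$-\frac{\partial^2s}{\partial x^2}\ge\frac{\kappa e^{-2\lambda}e^x}{\sqrt{\lambda q}},\qquad 0\le s_0\frac{\partial^2\beta}{\partial x^2}\le\frac{e^x}{\sqrt{\lambda q}} .$$
Under the stated condition, both branches of $\Psi_{\theta_*}$ are concave, and so is their minimum.

Because $\theta_*\in\Theta$, we have $\Psi_{\theta_*}(0)\ge0$ and $\Psi_{\theta_*}(1)\ge\theta_*s_0$. Lowering the two endpoint values to $0$ and $\theta_*s_0$ preserves concavity. Let $\Psi\le\Psi_{\theta_*}$ be a piecewise linear interpolant of the result. With $\zeta$ uniform on $(0,1)$, set $W=F^{-1}(1-\zeta)$ and $H=\Psi'(\zeta)$. Since $\Psi'$ is nonincreasing,
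$$E[H1_B]\le\Psi\{P(B)\}\ \text{ for all }B,\quad\text{with equality for }B=\{W>t\}.\tag{12}$$
Applying (12) to $B$ and to its complement yields (10), so $J_1(H)\le1$. By (11), $E[WH]\to\Gamma(\theta_*)$ as the interpolation is refined. Lemma 1(iii) gives $V_1\ge\Gamma(\theta_*)^2$. Part (i) and Theorem 1 give the reverse inequality.

(iii) The function $\Gamma$ is concave. It is also even, by the symmetry of $F$ and the identity $\Psi_{-\theta}(1-u)=\Psi_\theta(u)-\theta s_0$. So we may take $\theta_*=0$ in (ii). ∎

**Proof of Theorem 4.** Let $K=2^b$. Define $J^0(H)=\sup_CE[E(H\mid C)^2]$, over all $C$ with at most $K$ values. We claim that
$$e^{-\lambda}J^0(H)\le J_b(H)\le J^0(H)+(1-e^{-\lambda})E[H^2].\tag{13}$$

For the left inequality, order the values of $C$ and let $u_c=P(C=c)$. Binary search finds the first infected class with $b$ retests. Its record is equivalent to testing the classes in order until one is positive. By $e^x-1\le xe^x$, its information is
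$$\sum_ce^{-\lambda(u_1+\dots+u_{c-1})}\frac{\lambda^2E[H1\{C=c\}]^2}{e^{\lambda u_c}-1}\ge\lambda e^{-\lambda}E[E(H\mid C)^2].$$

For the right inequality, reveal the total number $D$ of infections. The score is
$$(D-\lambda)E[H]+\sum_{i\le D}(H_i-E[H]).$$
The first term contributes information $\lambda(E[H])^2$, and the second has mean zero given $D$. On $\{D=1\}$ the record takes at most $K$ values, so the second term contributes at most $\lambda\{J^0(H)-(E[H])^2\}$. On $\{D\ge2\}$ it contributes at most $E[D1\{D\ge2\}]\operatorname{Var}H=\lambda(1-e^{-\lambda})\operatorname{Var}H$. This proves (13).

The left side of (13) bounds $V_b$ from above uniformly in $H$, and the right side bounds it from below for each fixed $H$. Hence the limit exists, and
$$V_b^0=\sup_H\frac{(E[WH])^2}{J^0(H)}=\bar w^2+\sup_{E[H]=0}\frac{(E[WH])^2}{J^0(H)} .$$

*Lower bounds.* Let $d_K$ be the least mean squared error of a $K$-level quantizer of $W$. Taking $H=W-\bar w$ gives
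$$V_b^0-\bar w^2\ge\sigma^4/(\sigma^2-d_K)\ge\sigma^2+d_K .$$
For every compactly supported $F$, $K^2d_K\to(\int f^{1/3})^3/12$ (Graf and Luschgy, 2000, Theorem 6.2). This gives the first lower bound in (3) and the lower half of (4).

Next take $H$ as in (12), with $\Psi$ interpolating $\varphi$. Then $E[H]=0$, and $E[WH]\to G$ as the interpolation is refined. Write $E(H\mid C)$ as a constant plus $\sum_{i<K}c_i1_{B_i}$, with $c_i\ge0$ and nested events $B_i$. Let $\omega$ be its variance. Nested indicators have nonnegative covariances, so
$$\omega=\sum_ic_iE[H1_{B_i}]\le\sum_ic_i\varphi\{P(B_i)\}\le\sqrt{(K-1)\omega}.$$
Thus $J^0(H)\le K-1$, which gives the second lower bound in (3).

*Upper bounds.* Let $g$ be a random function, independent of $(W,H)$, such that $E[g(w)]=w$ on $[w_-,w_+]$. Suppose each realization takes at most $K$ values. Given $g$, Cauchy–Schwarz with $C=g(W)$ bounds $(E[g(W)H\mid g])^2$ by $E[g(W)^2\mid g]\,J^0(H)$. Averaging over $g$ yields
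$$V_b^0\le E[g(W)^2]=E[W^2]+E\{g(W)-W\}^2 .\tag{14}$$

For (3) we use Maurey's sampling argument. Draw $T_1,\dots,T_{K-1}$ independently with density $\varphi\{F(t)\}/G$, and set
$$g(w)=\bar w+\frac1{K-1}\sum_iG\,\frac{1\{w>T_i\}-1+F(T_i)}{\varphi\{F(T_i)\}} .$$
Each summand has mean $w-\bar w$ for fixed $w$, and second moment $G^2$ when $w=W$. Hence $E\{g(W)-W\}^2=(G^2-\sigma^2)/(K-1)$, and (14) completes (3).

For (4) we use dithered quantization. Split $[w_-,w_+]$ into $L$ intervals of equal length $a$, with probabilities $p_i$, and put
$$K_i=1+\Big\lfloor(K-2L)p_i^{1/3}\Big/\sum_jp_j^{1/3}\Big\rfloor .$$
On interval $i$, round to the nearest point of a uniformly shifted lattice with spacing $a/K_i$. This is unbiased and has error variance $a^2/(12K_i^2)$. It uses at most $\sum_i(K_i+1)\le K$ values in all. With $f_L$ the histogram density of $F$,
$$E\{g(W)-W\}^2\le\frac{a^2(\sum_ip_i^{1/3})^3}{12(K-2L)^2}=\frac{(\int f_L^{1/3})^3}{12(K-2L)^2}.$$
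Along powers of two, $f_L\to f$ almost everywhere, and $f_L^{1/3}$ is bounded in $L_3$. So $\int f_L^{1/3}\to\int f^{1/3}$. Let $K\to\infty$ and then $L\to\infty$ in (14). ∎

**Proof of Theorem 5.** (i) Put $\Lambda=\log(1/\nu)$. Two applications of Cauchy–Schwarz give
$$G\le1+\int_1^{1/\nu}\sqrt{2P(|W|\ge t)}\,dt\le1+\sqrt{(E[W^2]-1)\Lambda}\le\sqrt{(1+\Lambda)E[W^2]} .$$
By (3), $2^b\ge2+\Lambda$ suffices.

Conversely, take $r\equiv1$ and $\pi(X)$ uniform on $[\nu,1-\nu]$. Then $W$ is symmetric, and
$$P(W>t)=\frac{t^{-2}-\nu^2}{2-4\nu}\qquad\text{for }\frac1{1-\nu}\le t\le\frac1\nu .$$
Hence $E[W^2]=2\Lambda+O(1)$ and $G=\sqrt2\Lambda+O(1)$. By (3), $2^b\ge\Lambda/2-O(1)$ is necessary.

(ii) Let $P^c$ be the law of the record after one infection is added to cell $c$. Then $\partial P_o/\partial m_c=P^c_o-P_o$.

Given the original infections, each of the at most $b+1$ tests either keeps its law or changes from Bernoulli$(\alpha)$ to Bernoulli$(S_e)$. Induction along the tree gives $\sum_o(P_o^c)^2/P_o\le\chi^{b+1}$ conditionally. Convexity of $(x,y)\mapsto x^2/y$ gives the same bound unconditionally.

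The triangle inequality now yields $J_b(H)\le\lambda\chi^{b+1}(E|H|)^2$, and duality of $L_1$ and $L_\infty$ gives the bound on $V_b$. In the example from (i), $\|W\|_\infty=1/\nu$ and $V_\infty=O(\Lambda)$, which proves the last claim. ∎

### B.2 Lemmas

**Lemma 1.** *Let $b\ge1$.*

*(i) On bounded functions of $W$, $\sqrt{J_b}$ is a seminorm bounded by the $L_2$ norm.*

*(ii) For each $a>0$, $\mathcal I$ is continuous on $\{(m,g):|g_c|\le am_c\text{ for all }c\}$.*

*(iii) $J_b(E[H\mid Z])\le J_b(H)$ for any random variable $Z$. Hence (1) is unchanged if $H$ ranges over all bounded variables coupled with $W$.*

*(iv) $E|H|\le C_0\sqrt{J_b(H)}$, where $C_0=2e^\lambda/(\delta S_e\sqrt\lambda)$.*

*Proof.* The Poisson counts $D_c$ have score $U=\sum_{m_c>0}(g_c/m_c)(D_c-m_c)$, and $g^{\mathrm T}\nabla P_o=E[U1_o]$. Thus
$$\mathcal I=E[E(U\mid o)^2]\le\sum_cg_c^2/m_c\le\lambda E[H^2].$$
For each rule assigning cells, $\mathcal I$ is a nonnegative quadratic form in $h$. This proves (i).

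The term of $\mathcal I$ indexed by $o$ is continuous where $P_o>0$. It is at most $(P_oE[U^4])^{1/2}$, and $E[U^4]$ is locally bounded on the stated set. So the term tends to zero with $P_o$, proving (ii).

For (iii), let $\bar H=E[H\mid Z]$. Any cell $C$ coupled with $\bar H$ can be drawn independently of $H$ given $\bar H$. Then $H$ and $\bar H$ give the same $m$ and $g$.

For (iv), retest an event $B$, differentiate (5), and use $|Z_0(Z_1-\alpha)|\le1$. Cauchy–Schwarz gives
$$\delta S_e\lambda e^{-\lambda}|E[H1_B]|\le\sqrt{\lambda J_b(H)} .$$
Add the cases $B=\{H>0\}$ and $B=\{H<0\}$. ∎

**Lemma 2.** *Fix the treatments, covariates and external randomization. In the submodel $\mu_t$, the Fisher information of a $b$-retest procedure is at most the sum, over pools, of the largest information of a deterministic $b$-retest tree for that pool.*

*Proof.* The pools are independent. Once the next tested set is chosen, the conditional law of its result therefore depends only on earlier tests of the same pool.

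The total score is a sum of martingale differences, one for each test. Those belonging to pool $i$ add up to the score $U_i$ of its record, with the tested sets held fixed. Orthogonality of martingale differences gives $E(\sum_iU_i)^2=\sum_iE[U_i^2]$.

Generate the test errors from independent uniform variables, indexed by pool and by test number within the pool. Condition on the statuses and uniforms of all pools other than $i$. The procedure then acts on pool $i$ as a deterministic tree with score $U_i$. Padding that tree to depth $b$ cannot reduce its information. Averaging over the conditioning proves the claim. ∎

**Lemma 3.** *Let $\{Q_k\}$ be a bounded family of positive semidefinite matrices, with members $Q_1,\dots,Q_L$ whose sum is positive definite. Suppose $a>0$ and $(v^{\mathrm T}x)^2\le a\sup_kx^{\mathrm T}Q_kx$ for all $x$. Then for every $a'>a$, some finite convex combination $Q$ with positive weights on $Q_1,\dots,Q_L$ satisfies $v^{\mathrm T}Q^{-1}v\le a'$.*

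*Proof.* Let $\mathcal K$ be the convex hull of all $Q_ky$ with $y^{\mathrm T}Q_ky\le1$. Its support function is $\sup_k(x^{\mathrm T}Q_kx)^{1/2}$. So zero is an interior point of $\mathcal K$, and $v/\sqrt a$ lies in its closure.

For $a<a''<a'$ it follows that $v/\sqrt{a''}$ lies in $\mathcal K$, say $v/\sqrt{a''}=\sum_i\xi_iQ_{k_i}y_i$. Cauchy–Schwarz gives $(v^{\mathrm T}x)^2\le a''\sum_i\xi_ix^{\mathrm T}Q_{k_i}x$. Take
$$Q=\frac{a''}{a'}\sum_i\xi_iQ_{k_i}+\Big(1-\frac{a''}{a'}\Big)\frac1L\sum_{l=1}^LQ_l .$$
Then $(v^{\mathrm T}x)^2\le a'x^{\mathrm T}Qx$ for all $x$, and $x=Q^{-1}v$ gives the claim. ∎
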